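\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\SOS{{\rm SOS}}
\def\PSOS{{\rm PSOS}}
\def\LP{{\rm LP}}
\def\cR{\mathcal R}
\def\cG{\mathcal G}
\def\s{{\boldsymbol\sigma}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\bigc}{big}

\title{Tightness of Sum-Of-Squares Inference\\ on Minor-Closed Classes of Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum a posteriori inference in a binary pairwise model without external field is solved exactly by the degree-$4$ Sum-Of-Squares (SOS) relaxation when the graph has no $K_5$ minor. Erdogdu, Deshpande and Montanari showed that a partial relaxation suffices, provided every chordless cycle lies in one of its regions. We determine all minor-closed classes on which some fixed degree is exact. They are the classes that omit at least one graph from each of three families: planar graphs with one added edge, projective-planar graphs, and grids with an extra vertex joined to the first two rows. On every such class a partial relaxation with $O(n^2)$ regions of bounded size is tight, and so is the linear program on the same regions. On every other minor-closed class the full hierarchy fails at each fixed degree. In particular, adding one edge to a planar graph can raise the required degree from $4$ beyond any given bound.
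\end{abstract}

\section{Introduction}

A most likely configuration of a binary pairwise graphical model on a graph $G=(V,E)$, $|V|=n$, is a solution of
\begin{equation}\tag{INT}
\underset{x\in\{\pm1\}^V}{\text{maximize}}\quad \sum_{(i,j)\in E}\theta^{\rm e}_{ij}x_ix_j+\sum_{i\in V}\theta^{\rm v}_ix_i .
\end{equation}
The problem is NP-hard, and is commonly relaxed to a linear program (LP) of the Sherali--Adams hierarchy or to a semidefinite program of the Sum-Of-Squares (SOS) hierarchy. It is therefore important to know on which graphs a fixed level of these hierarchies is exact.

Bounded treewidth is one sufficient condition \cite{WJ}. When $\theta^{\rm v}=0$, a second one comes from the theorem of Barahona and Mahjoub \cite{BM} that cycle inequalities describe the cut polytope of a graph with no $K_5$ minor. Laurent \cite{L01,L04} deduced that degree $4$ is exact on these graphs, and that bounded degree is exact if $G$ can be made $K_5$-minor-free by contracting boundedly many edges. Degree $4$ fails on $K_5$ itself \cite{L03}. Erdogdu, Deshpande and Montanari \cite{EDM} introduced Partial SOS (PSOS), which imposes constraints only inside chosen regions. Their Theorem~1 states that $\PSOS(4)$ is tight for $\theta^{\rm v}=0$ if $G$ has no $K_5$ minor and each chordless cycle lies in a region. On a square grid this requires regions with $\Theta(n)$ vertices.

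Other work refines the picture at particular levels or for particular minors. Weller \cite{W} characterized the sign patterns on which the triplet LP is always tight. Rowland, Pacchiano and Weller \cite{RPW} showed that treewidth does not exactly govern the higher levels. Cut polytopes of $K_{3,3}$-minor-free graphs are studied in \cite{CJNR}, and Max-Cut has a polynomial algorithm whenever a graph with one crossing is excluded as a minor \cite{K}. These results leave open which excluded minors make a fixed degree exact. We answer this question, with the following contributions.

\medskip\noindent{\bf Characterization.}
Three families of graphs are the only obstructions to tightness at a fixed degree. The answer is the same for SOS, for PSOS with small regions, and for the region LP (Section~\ref{sec:main}).

\medskip\noindent{\bf Regions and rounding.}
A graph that excludes a member of each family decomposes into pieces that become planar after boundedly many vertices are identified. This yields the regions and a lossless rounding procedure (Section~\ref{sec:round}). The closest structural result is due to Morelle, Protopapas, Thilikos and Wiederrecht \cite{MPTW}. Excluding members of the first two families, they obtain planar pieces by identifications within a set of bounded bidimensionality, whose size may be unbounded. Rounding requires a set of bounded size. Our proof starts from the vortex-free structure theorem of \cite{TW}.

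\medskip\noindent{\bf Integrality gaps.}
For each family and each degree we construct an Ising model on which SOS is not tight (Section~\ref{sec:gap}).

\section{Region-Based Relaxations}

Unless stated otherwise, $\theta^{\rm v}=0$. A \emph{covering} $\cR$ is a family of subsets of $V$, called regions, such that every vertex and every edge lies in a region. For even $d$, the program $\PSOS(d)$ has a unit vector $\s_S$ for each set $S$ of size at most $d/2$ that lies in a region. It maximizes $\sum_{(i,j)\in E}\theta^{\rm e}_{ij}\<\s_i,\s_j\>$ subject to
\[
\<\s_S,\s_T\>=\<\s_{S'},\s_{T'}\>\quad\text{if }S\triangle T=S'\triangle T'\text{ and }S,T,S',T'\text{ lie in one region}.
\]
The covering $\{V\}$ gives $\SOS(d)$. The program $\LP(\cR)$ maximizes $\sum_{(i,j)\in E}\theta^{\rm e}_{ij}\,\mathbb E[x_ix_j]$ over \emph{beliefs}: probability distributions $b_R$ on $\{\pm1\}^R$, $R\in\cR$, that agree on intersections.

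If all regions have size at most $d/2$, a feasible point of $\PSOS(d)$ gives beliefs with the same objective value. Indeed, writing $x^S=\prod_{i\in S}x_i$, we may take
\begin{equation}\label{eq:belief}
b_R(x)=2^{-|R|}\sum_{S\subseteq R}\<\s_S,\s_\emptyset\>x^S=\Big\|2^{-|R|}\sum_{S\subseteq R}x^S\s_S\Big\|^2 .
\end{equation}

\subsection{Characterization of tightness}\label{sec:main}

A relaxation is \emph{tight} on $G$ if its value equals that of INT for every $\theta^{\rm e}$. A graph is \emph{edge-apex} if deleting at most one edge makes it planar. Let $F_h$ be the $h\times h$ grid with one extra vertex, adjacent to every vertex of the first two rows.

\begin{theorem}\label{thm:main}
For a minor-closed class $\cG$ the following are equivalent.
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
\item For some $d$, $\SOS(d)$ is tight on every $G\in\cG$.
\item There is $r$ such that every $n$-vertex $G\in\cG$ has a covering $\cR$, with $O_{\cG}(n^2)$ regions of size at most $r$, for which $\LP(\cR)$ and $\PSOS(2r)$ are tight.
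\item There are an edge-apex graph $J$, a projective-planar graph $P$ and an integer $h$ such that $J,P,F_h\notin\cG$.
\end{enumerate}
\end{theorem}

Clearly (ii) implies (i). Section~\ref{sec:round} shows that (iii) implies (ii), and Section~\ref{sec:gap} that (i) implies (iii). Two longer proofs are deferred to the appendices.

The graph $K_5$ is edge-apex, projective-planar and a minor of some $F_h$. The class treated in \cite{EDM} is thus one case of (iii). Theorem~\ref{thm:main} allows the three excluded graphs to be arbitrarily large, and shows that no other minor-closed class can be added. By \cite{L03}, the degree has to exceed $4$ as soon as $K_5\in\cG$. We do not estimate $r$, nor the rate at which the degree grows when (iii) fails.

Section~\ref{sec:field} also covers external fields. If every $\theta^{\rm v}$ is allowed, a fixed degree is exact on a minor-closed class if and only if its treewidth is bounded. In particular, the exactness observed in \cite{EDM} on grids with random fields does not extend to all parameters, at any fixed degree.

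\section{Choice of Regions and Rounding}\label{sec:round}

\subsection{Decomposition via Planar Cores}

Write $N(C)$ for the set of neighbors of $C$ outside $C$. The \emph{torso} of $G$ on $B\subseteq V$ is obtained from $G[B]$ by making $N(C)$ a clique for each component $C$ of $G-B$. A \emph{$c$-core} is a set $B$ with a partition into classes such that:
\begin{itemize}[noitemsep]
\item at most $c$ vertices belong to classes with more than one element;
\item $N(C)$ meets at most three classes, for every component $C$ of $G-B$;
\item the \emph{quotient}, obtained from the torso by identifying each class to a vertex, is planar.
\end{itemize}

\begin{theorem}\label{thm:core}
Let $J$ be edge-apex, let $P$ be projective-planar and let $h$ be an integer. There is $c$ with the following property. If $G$ is connected and has none of $J,P,F_h$ as a minor, and $\emptyset\ne Z\subseteq V$, then $G$ has a $c$-core $B$ such that every component of $G-B$ contains at most $2|Z|/3$ vertices of $Z$.
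\end{theorem}

The proof is in Appendix~\ref{app:core}. We apply the theorem recursively, as in the usual construction of tree decompositions from balanced separators. To stay within $\cG$ we keep the boundary sets connected. Put $k=3c+12$.

\begin{lemma}\label{lem:core}
If moreover $G[Z]$ is connected and $|Z|=k$, there is a $(c+k)$-core $B$ with $Z$ inside one class, such that $|N(C)|<k$ and $G-C$ is connected for every component $C$ of $G-B$.
\end{lemma}

\begin{proof}
Take the core $B_0$ of Theorem~\ref{thm:core}. Add $Z$ to it, and merge $Z$ with all classes that it meets. If $Z$ meets a component $C_0$ of $G-B_0$, it also meets $N(C_0)$, because $Z$ is connected and not contained in $C_0$. The merged classes form a connected subgraph of the old quotient, and the new quotient is a subgraph of the result of contracting it. A new component $C\subseteq C_0$ has $N(C)\subseteq N(C_0)\cup(Z\cap C_0)$. This set meets at most three new classes and has size at most $c+3+2k/3<k$.

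Now choose $B$ minimal with all the stated properties except the last. Suppose that $G-C$ is disconnected, and let $K$ be its component containing $Z$. Each other component meets $N(C)$, so $B\cap K\subsetneq B$. The components of $G-(B\cap K)$ are $V\setminus K$, whose neighbors lie in $N(C)$, and the components of $G-B$ inside $K$. Thus $B\cap K$ with the induced partition contradicts minimality.
\end{proof}

\subsection{Rounding via Conditioning and Gluing}

We recall the result of \cite{BM}. On a graph with no $K_5$ minor, $m\in[-1,1]^E$ is the vector of edge correlations of a distribution if and only if $m(F)-m(C\setminus F)\ge2-|C|$ for every cycle $C$ and every $F\subseteq C$ of odd size. Each such inequality is a sum of triangle inequalities, taken over the triangles formed by one vertex of $C$ and the edges of $C$ not incident with it; see the appendix of \cite{EDM}. We also use the idea from \cite{L01} that conditioning on $x_ix_j$ identifies $i$ with $j$.

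\begin{proof}[Proof that {\rm(iii)} implies {\rm(ii)}]
By \eqref{eq:belief} it suffices to treat the LP. We may assume that $G$ is connected and that all beliefs are \emph{symmetric}, that is, invariant under $x\mapsto-x$. Put $r=c+k+3$. We prove the following claim by induction on $|V|$.

\emph{Let $G\in\cG$ be connected, and let $Z_0$ be a nonempty connected set with $|Z_0|<k$. There is a covering by regions of size at most $r$, one of them containing $Z_0$, such that any symmetric beliefs agree on $Z_0$ and on every edge with some symmetric distribution on $\{\pm1\}^V$.}

If $|V|\le k$, use the single region $B=V$. Otherwise enlarge $Z_0$ to a connected set $Z$ of size $k$, and take $B$ from Lemma~\ref{lem:core}. Let $M\supseteq Z$ be the union of the classes with more than one element, and choose a representative of every class. Introduce the regions $M$ and $M\cup\{u,v,w\}$, where $u$ represents a vertex and $vw$ an edge of the quotient.

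Let $\omega$ be an event of positive probability that fixes $x_ix_j$ for all pairs $i,j$ in a common class. Each of these regions contains $M$, so their beliefs stay consistent and symmetric when conditioned on $\omega$. Every class now has one free spin. The conditional edge correlations satisfy the cycle inequalities of the planar quotient, so they come from a symmetric distribution $\mu_\omega$ on $\{\pm1\}^B$ supported on $\omega$.

Let $C$ be a component of $G-B$. The set $N(C)$ maps to a clique of at most three vertices of the quotient, so it lies in a region. A symmetric law on at most three spins is determined by its pair correlations. Hence $\mu_\omega$ agrees with the conditional beliefs on $N(C)$, as well as on $Z$ and on the edges of $G[B]$. Averaging over $\omega$ gives a law $\mu_B$ that agrees with the original beliefs on all these sets.

For each $C$, partition the connected graph $G-C$ into connected sets containing one vertex of $N(C)$ each, and contract them. The resulting minor $G_C$ contains $G[C\cup N(C)]$ and has fewer vertices than $G$, and $N(C)$ is connected in it. Add the regions that induction supplies for $(G_C,N(C))$. We obtain a law $\mu_C$ that agrees with $\mu_B$ on $N(C)$. Now sample $x_B$ from $\mu_B$, and then each $x_C$ independently from $\mu_C$ conditioned on $x_{N(C)}$. This proves the claim.

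Start with $Z_0$ a single vertex. The sampled configuration has expected objective equal to the LP objective, which proves tightness. Over all calls of the recursion the sets $B\setminus Z_0$ are nonempty and disjoint, so $\sum|B|\le kn$. Each call adds at most $1+3|B|^2$ regions, for a total of $O(k^2n^2)$.
\end{proof}

\section{Ising Models with an Integrality Gap}\label{sec:gap}

All three constructions reduce to one algebraic statement. Let $T$ be a multiple of $N$, and let $\lambda(t)\in[N]$ be congruent to $t$ modulo $N$. For $z\in\{\pm1\}^{\{0,\dots,T\}}$ put $W(z)=\{t\in[T]:z_{t-1}\ne z_t\}$. A pair $(y,z)$ with $y\in\{0,1\}^N$ is \emph{admissible} if
\[
z_0=1,\qquad z_T=-1,\qquad y_{\lambda(t)}=1\ \text{ for all }t\in W(z).
\]
These conditions force $|y|=\sum_iy_i\ge1$.

\begin{lemma}\label{lem:degree}
For every $D\ge1$ and $\kappa\in\{0,1\}$ there are $N,T$ such that
\[
f_\kappa(y,z)=|y|-1+\kappa\,(|W(z)|-1)
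\]
does not agree on admissible pairs with any sum of squares of polynomials of degree at most $D$.
\end{lemma}

The proof is in Appendix~\ref{app:degree}.

We describe models by \emph{rules} of two kinds. A rule $u=\pm u'$ between two spins is enforced by a penalty on one edge. A \emph{square rule} $u_2=u_4\Rightarrow u_1=u_3$ concerns four spins in cyclic order around a face. To enforce it, add a spin $o$ inside the face, put $v=(u_1,u_2,u_3,-u_4)$, and use the penalty
\[
\tfrac14\sum_{i\in\mathbb Z_4}(1+v_iv_{i+1}+ov_i+ov_{i+1}).
\]
This counts the constant triples $(o,v_i,v_{i+1})$. It vanishes for some $o$ exactly when $v_1=v_3$ or $v_2=v_4$, which is the rule. A square rule holds in particular when $u_1u_2u_3u_4=1$.

Each model also has a nonnegative \emph{cost}, affine in the edge products. For some $\mu\in\{1,2\}$ and some $\kappa$ we shall verify:
\begin{enumerate}[label=(\Roman*),noitemsep]
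\item every assignment that obeys the rules has cost at least $\mu$;
\item there are polynomials in $(y,z)$ of degree at most $2$, one for each spin other than the added spins $o$, that on admissible pairs obey the rules and have cost $\mu+f_\kappa(y,z)$.
\end{enumerate}
Let $\mathcal E$ be the cost plus twice the sum of the penalties. Its minimum is $\mu$, since $f_\kappa$ vanishes when $|y|=|W(z)|=1$. Suppose $\SOS(d)$ were exact for the objective $-\mathcal E$. The program is strictly feasible, so by semidefinite duality $\mathcal E-\mu$ would be a sum of squares of polynomials of degree at most $d/2$ on the cube. Substitute the polynomials of (II). Each $o$ can be chosen as a function of four spins, so it has degree at most $8$. This contradicts Lemma~\ref{lem:degree} if $N,T$ are chosen for $D=4d$. It therefore remains to build such a model among the minors of each family.

Throughout, $\eta_b=1$ for even $b$ and $\eta_{2t-1}=1-2y_{\lambda(t)}$. Each model contains an array $x(a,b)$ whose row $0$ is $x(0,0),\dots,x(0,2N)$. We impose $x(0,0)=x(0,2N)$ and, on every unit square of the array,
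\begin{equation}\label{eq:square}
x(a-1,b)=x(a,b-1)\ \Longrightarrow\ x(a,b)=x(a-1,b-1).
\end{equation}
Let $K$ be half the number of sign changes along row $0$; it is an integer. When checking (I) we normalize $x(0,0)=1$.

\subsection{A Planar Graph with One Added Edge}\label{sec:edge}

Let $L=2T$ and use the rectangle $0\le a\le L$, $0\le b\le2N$. Add the rules $x(a,2N)=x(a+1,0)$ for $a<L$, and $x(L,0)=-x(0,0)$. Without the last edge the graph can be drawn on a cylinder, so it is edge-apex. The cost is $K$, with $\mu=1$ and $\kappa=0$.

If $K=0$, row $0$ is identically $1$. The rules then force each later row to be identically $1$, contradicting $x(L,0)=-1$. This proves (I). For (II) set
\begin{equation}\label{eq:array}
x(2t,b)=z_t\eta_b,\qquad
x(2t-1,b)=\begin{cases}z_{t-1}\eta_b,&b<2\lambda(t)-1,\\ z_t\eta_b,&b\ge2\lambda(t)-1.\end{cases}
\end{equation}
Then $K=|y|$, $x(a,0)=z_{\lfloor a/2\rfloor}$ and $x(a,2N)=z_{\lceil a/2\rceil}$. The corners of every square have product $1$, except for two squares for each $t\in W(z)$. These lie in columns $2\lambda(t)-2$ and $2\lambda(t)-1$, where rows $2t-2$, $2t-1$, $2t$ equal $z_{t-1}$ times $(1,-1)$, $(1,1)$, $(-1,1)$. The premise of \eqref{eq:square} is false on both, so all rules hold.

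\subsection{The Projective Plane}

Keep the rectangle, but drop the rules added in Section~\ref{sec:edge}. Attach a triangular array $m(a,b)$, $0\le a\le b\le L$, where $m(0,b)$ is the spin $x(b,0)$. Impose $m(a-1,a-1)=m(a,a)$ for $a\in[L]$, and
\begin{gather}
m(a,b-1)=m(a+1,b)\ \Longrightarrow\ m(a,b)=m(a+1,b-1)\qquad(b-a\ge2),\label{eq:mirror}\\
m(0,L)=-x(0,0),\qquad m(a,L)=-x(a-1,2N)\qquad(a\in[L]).\label{eq:cap}
\end{gather}
Draw $m(a,b)$ in row $b$ and column $-a$. Without the edges \eqref{eq:cap} the graph is plane, and its outer face contains, in this cyclic order,
\[
x(0,0),\ x(0,2N),\dots,x(L-1,2N),\ m(0,L),\dots,m(L,L).
\]
The edges \eqref{eq:cap} join opposite entries of this list, so they can be drawn through one crosscap. The cost is $K+K'$, where $K'$ counts the $s\in[L]$ with $m(s-1,s)\ne m(s,s)$. Here $\mu=2$ and $\kappa=1$.

For (I), induction on $b-a$ using \eqref{eq:mirror} shows that $m(a,b)=1$ if no $s\in(a,b]$ is counted by $K'$. Since $m(0,L)=-1$, we have $K'\ge1$. Suppose that $K=0$ and that only one index $s$ is counted. Then $m(s,L)=1$, and $x(b,0)=1$ for $b<s$. By \eqref{eq:square}, rows $0,\dots,s-1$ of the rectangle are identically $1$. Now \eqref{eq:cap} gives $m(s,L)=-1$, a contradiction.

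For (II), use \eqref{eq:array} and $m(a,b)=z_{\lfloor a/2\rfloor}z_{\lfloor b/2\rfloor}$. All rules hold, and $K'=|W(z)|$.

\subsection{A Field on Two Rows}\label{sec:field}

Use the strip $0\le a\le2T$, $a\le b\le a+2N$, together with spins $z_0,\dots,z_T$ and $x_*$. Require that consecutive spins $x(a,a+2N)$ be equal, and add the rules
\[
x(a,a)=x_*,\qquad z_0=x_*=-z_T,\qquad x(2t-2,2t-1)=x_*\ \Rightarrow\ z_{t-1}=z_t\quad(t\in[T]).
\]
Let $o_t$ be the spin added for the last rule. The cost is $K$, with $\mu=1$ and $\kappa=0$. If $K=0$, the whole strip equals $x_*=1$, so $z$ is constant, which is impossible. This proves (I). For (II), take $x_*=1$ and $x(a,b)=\eta_a\eta_b$.

Draw the path $z_0,o_1,z_1,\dots,o_T,z_T$ on a horizontal line. Draw the strip below a second, lower line, touching that line at the vertices $x(a,a)$ and $x(2t-2,2t-1)$ in their natural order. The edges between the two lines do not cross, and all neighbors of $x_*$ lie on them. Approximate this drawing in a fine grid whose first two rows follow the lines. This exhibits the graph as a minor of some $F_h$, and completes the proof that (i) implies (iii).

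Finally, fixing $x_*=1$ gives a planar model with external field, to which the same argument applies. A minor-closed class of unbounded treewidth contains all planar graphs \cite{RS5}. Together with \cite{WJ}, this proves the criterion for external fields stated in Section~\ref{sec:main}. Imposing equality rules inside the branch sets transfers the model to a square grid, with a field on its first two rows only.

\appendix

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

We first delete boundedly many vertices to expose a plane graph with a large grid minor. Excluding $J$ keeps the neighbors of each deleted vertex close together, and excluding $F_h$ confines them, up to small separations, to the faces around boundedly many vertices. Identifying the deleted vertices with these vertices then gives the core.

\subsection{Tools}

The \emph{shallow vortex grid} of order $q$ consists of $q$ concentric cycles (rows) of length $4q$, joined by $4q$ radial paths, with the chords $\{4i+1,4i+3\}$ and $\{4i+2,4i+4\}$, $0\le i<q$, added to the first row. We use tangles in the sense of \cite{RS10}. A choice of a component of $\Gamma-S$ for every $|S|<s$, any three chosen components having a common vertex, defines a tangle of order $s$ in $\Gamma$. We rely on the following results.

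\begin{enumerate}[label=(T\arabic*)]
\item \cite[Theorem 7 of the arXiv version]{TW} For each minor $F$ of a shallow vortex grid there is $g$ such that every $F$-minor-free graph has a tree decomposition in which each torso has Euler genus at most $g$ after deleting at most $g$ vertices.
\item \cite{RS7} Let $F$ be drawable in a closed surface $\Sigma$ other than the sphere. There is $\rho$ such that $F$ is a minor of every graph drawn in $\Sigma$ that meets each noncontractible closed curve at least $\rho$ times.
\item \cite{Y} If a connected graph is drawn in a surface whose Euler genus equals its own, then all faces are discs.
\item \cite[(12.1)]{RS10} For a tangle of order $s$, let the \emph{rank} of a vertex set be the least order of a separation whose small side contains it, or $s$ if there is none. This is a matroid rank function. Its independent sets are called \emph{free}.
\item \cite[1.1, 1.2]{MSW} Given $m$, every tangle of sufficiently large order has a model of the $m\times m$ grid with no row in the small side of a separation of order less than $m$. Given a free set of size $m$, the model can be chosen so that each branch set of the first row contains one of its members.
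\item \cite[(4.1)]{S} Let $s,b,w,b'$ be distinct vertices of a graph with no disjoint $s$--$w$ and $b$--$b'$ paths. There is a set containing these four vertices such that each component of its complement has at most three neighbors, and the torso on it can be drawn in a disc with $s,b,w,b'$ on the boundary in this order.
\end{enumerate}

In a connected plane graph $\Gamma$, a \emph{step} joins two vertices of a common face. \emph{Distance} is measured in steps, and $S^+$ is the set of vertices within distance $1$ of $S$. We need four standard facts.

\begin{enumerate}[label=(P\arabic*)]
\item \emph{If $K$ and $\Gamma-K$ are connected, the edges between them can be cyclically ordered so that consecutive edges lie on a common face.} They form a cycle of the dual graph.

\item \emph{Suppose the branch sets of a model of a grid, with at least three rows and three columns, partition $V(\Gamma)$. A step from a nonboundary branch set changes each grid coordinate by at most one.} Indeed, the step can be drawn as an edge, and the grid has a unique embedding in the sphere.

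\item \emph{Let $O$ be connected by steps, and let $v\notin O^+$. There is a cycle in $O^+\setminus O$ that separates $O$ from $v$ in the sphere and contains all neighbors of the component of $\Gamma-O^+$ containing $v$.}

To see this, take the union of the boundaries of the faces incident with $O$. This is a connected graph with vertex set $O^+$. Let $\Phi$ be its face containing $v$; the boundary of $\Phi$ avoids $O$. If the boundary walk repeated a vertex $u$, a closed curve in $\Phi\cup\{u\}$ would have edges of the union on both sides. But $O$ and its incident open faces form a connected set that misses the curve and whose closure contains all those edges. So the boundary of $\Phi$ is the required cycle.

\item \emph{Suppose two vertices, the poles, are joined by $p\ge3$ internally disjoint paths and separated in the sphere by $q$ disjoint cycles. Then there is a minor, with the same poles, in which each of the $p$ paths meets each of the $q$ cycles exactly once.}

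Take a minor-minimal example. Each edge lies on exactly one of the paths and cycles, and each vertex other than a pole lies on a path and on a cycle. No path edge is a chord of a cycle, since the cycle could be rerouted through it. Thus path edges join consecutive levels, the poles being levels $0$ and $q+1$. If some path is not monotone, choose a lowest vertex whose two path neighbors are both below it. Its two path edges and an arc of the cycle below bound a disc containing no pole. An interior vertex of that arc would be a lower vertex of the same kind. So the arc is a single edge, and rerouting the path through it contradicts minimality.
\end{enumerate}

Below, \emph{bounded} means bounded in terms of $J,P,h$ alone. A grid size $\nu$ is chosen much larger than all bounded quantities, and then $\tau$ much larger than $\nu$.

\subsection{Reduction to a Plane Graph}

Call a set \emph{heavy} if it contains more than $2|Z|/3$ vertices of $Z$. If deleting some set of at most $\tau$ vertices leaves no heavy component, that set is the required core, with one class. We therefore assume that every such deletion leaves a heavy component.

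The graph $F_h$ is a minor of a shallow vortex grid. To see this, run two disjoint paths through successive pairs of chords. The path that arrives at $4i+4$ steps to $4i+5$, while the path that arrives at $4i+3$ travels to $4i+6$ through the second row. In every period of eight columns, the paths are adjacent to each other and both are adjacent to the third row. Contract one path to a vertex, use the other as the first row, and contract each period to a column. So (T1) applies, with a bounded $g$.

A \emph{frame} is a pair of disjoint sets $(X,B)$ such that $G-X-B$ has no heavy component. Its graph $H$ is the torso of $G-X$ on $B$. Every tree decomposition has a bag whose deletion leaves at most $|Z|/2$ vertices of $Z$ in each component. Hence (T1) gives a frame with $|X|\le g$ and $H$ of Euler genus at most $g$.

For $S\subseteq B$ with $|X|+|S|\le\tau$, let $B_S$ be the part of $B$ in the heavy component of $G-X-S$. It is the vertex set of a component of $H-S$, and $(X\cup S,B_S)$ is a frame with graph $H[B_S]$. If $S$ is a clique of $H$, then $(X,B_S\cup S)$ is also a frame, and its graph is a subgraph of $H$.

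Choose $\rho\ge1$ by (T2) for all surfaces of Euler genus between $1$ and $g$, using $J$ for the orientable ones and $P$ for the others. Let $\gamma\le g$ be least such that some frame has $|X|\le g+3\rho(g-\gamma)$ and Euler genus at most $\gamma$. Take such a frame with $B$ minimal, and draw $H$ in a surface $\Sigma$ of Euler genus $\gamma$. Minimality of $B$ shows that $H-S$ is connected for every clique $S$ of size at most three, including $S=\emptyset$. Minimality of $\gamma$ and (T3) give:
\begin{equation}\label{eq:cell}
\text{if }|S|\le3\rho,\text{ every drawing of }H[B_S]\text{ in }\Sigma\text{ has only disc faces.}
\end{equation}
A triangle $S$ therefore lies in a disc face of $H-S$, so it bounds a face of $H$. A copy of $K_4$ would have four facial triangles and would be all of $H$. This is impossible because $|X|+|B|>\tau$. Thus every component of $G-X-B$ has at most three neighbors in $B$.

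Let $G_0$ be the component of $G-X$ containing $B$. A \emph{blob} is the union of all components of $G_0-B$ with a given neighborhood in $B$. Let $\Gamma$ be obtained from $G_0$ by identifying each blob to one vertex. It is a connected minor of $G$, and its blobs are pairwise nonadjacent and have degree at most three. We can draw $\Gamma$ in $\Sigma$, placing the blobs of degree three in triangular faces of $H$.

Suppose $\gamma>0$. By (T2), some noncontractible closed curve meets $\Gamma$ fewer than $\rho$ times, and we may assume that it meets only vertices. Let $S$ consist of its vertices in $B$ and the neighbors of its blobs. Deleting $S$ and replacing each blob by a clique on its remaining neighbors gives a drawing of $H-S$ that misses the curve. This contradicts \eqref{eq:cell}. Hence $\Gamma$ is a plane graph.

Call the components of $G-G_0$ \emph{apices}. Each meets $X$, so their number is bounded. For an apex $A$, let $L_A\ne\emptyset$ be the set of vertices of $\Gamma$ that are, or contain, a neighbor of $A$. Then $\Gamma$ with a new vertex adjacent to $L_A$ is a minor of $G$.

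Give each vertex of $\Gamma$ the vertices of $Z$ that it represents. For $S\subseteq V(\Gamma)$ with $|X|+3|S|\le\tau$, the graph $\Gamma-S$ has a heavy component. Indeed, replace the blobs in $S$ by their neighbors, delete the resulting set and $X$ from $G$, and take the image of the heavy component. Any three heavy components intersect, so they define a tangle. Take a $\nu\times\nu$ grid model for it from (T5), and extend the branch sets to a partition of $V(\Gamma)$.

The \emph{inner grid} consists of the nonboundary branch sets. If $S$ meets fewer than $\nu-2$ of them, all inner rows and columns that avoid $S$ lie in one component $\bigc(S)$ of $\Gamma-S$. For bounded $|S|$ this is the heavy component. By (P2), $S^+$ meets at most $9|S|$ inner branch sets, so for bounded $|S|$ we can define
\[
U(S)=\bigc(S^+).
\]
Both $\bigc(S)$ and $U(S)$ shrink as $S$ grows. Since $\nu$ is large, any three of these components that occur below share an inner row.

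\subsection{Consequences of Excluding $J$}

Choose $p\ge3$ so that $J$ is a minor of the graph in (P4) with $p$ paths, $p-2$ cycles and an edge between the poles. This is possible: draw the planar part of $J$ on the sphere with the ends of the extra edge at the poles, and approximate the drawing in a fine grid.

\begin{lemma}\label{lem:gates}
For each apex $A$ there are a connected set $O\subseteq V(\Gamma)$ and $T\subseteq O$ with $|T|<p$, $N(O\setminus T)\subseteq T$ and $O\cap\bigc(T)=\emptyset$, such that the following holds. Every $v\in L_A$ has a set $Q(v)$ of fewer than $p$ vertices, all within distance $2p$ of $O$, and a set $C(v)$, where either
\begin{itemize}[noitemsep]
\item $Q(v)=\{v\}$ and $C(v)=\emptyset$; or
\item $C(v)$ is connected, $v\in C(v)$, $Q(v)=N(C(v))$ and $C(v)\ne\bigc(Q(v))$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $v_0\in L_A$. Let $C\ni v_0$ be a maximal connected set with $|N(C)|<p$ and $C\ne\bigc(N(C))$. Put $T=N(C)$ and $O=C\cup T$. If there is no such $C$, put $O=T=\{v_0\}$. If $v$ is within distance $p$ of $O$, take the first alternative.

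Otherwise (P3) gives nested cycles $Y_1,\dots,Y_p$ separating $O$ from $v$, with all vertices of $Y_i$ at distance $i$ from $O$. Suppose there are $p$ disjoint $Y_1$--$Y_p$ paths. Contract the closed side of $Y_1$ containing $O$, and the closed side of $Y_p$ containing $v$. Then (P4) and the connection through $A$ give a $J$ minor, which is excluded.

By Menger's theorem, the closed annulus between $Y_1$ and $Y_p$ therefore contains a minimal set $Q(v)$ separating $O$ from $v$, with $|Q(v)|<p$. By the choice of $O$, the component of $\Gamma-Q(v)$ containing $O$ is $\bigc(Q(v))$. Let $C(v)$ be the component containing $v$. Minimality gives $N(C(v))=Q(v)$ and shows that $\Gamma-C(v)$ is connected. By (P1), $Q(v)$ is connected by steps.

Take $p$ steps from $O$ to $Y_p$. The boundaries of the faces used, together with $Y_p$, form a connected graph within distance $p$ of $O$. It is joined to $v$ outside the annulus, so $Q(v)$ meets it. Hence all of $Q(v)$ is within distance $2p$ of $O$.
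\end{proof}

\subsection{Consequences of Excluding $F_h$}

Fix $m$ large in terms of $p$ and $h$. We shall find $F_h$ in the following way. Consider a grid with rows $0,\dots,m'$, where $m'\ge h$, and an extra vertex adjacent to $2h$ \emph{marked} vertices of row $1$. Split the columns into $h$ consecutive blocks with two marks each. In each block, contract one marked vertex into row $0$ and the rest of row $1$ into row $2$. Contracting each block to a column gives an $F_h$ minor.

\begin{lemma}\label{lem:comb}
Let $t\in V(\Gamma)$ and $U=U(\{t\})$. Let $Y$ be the cycle from {\rm(P3)} that separates $t$ from $U$, and let $E'$ be a set of edges $zw$ with $z\in Y$ and $w\in U$. One of the following holds.
\begin{enumerate}[label={\rm(\alph*)},noitemsep]
\item There is $S'$ with $|S'|\le2m$ such that each $zw\in E'$ has $z\in S'$ or $w\notin\bigc(\{t\}^+\cup S')$.
\item There are $z_1w_1,\dots,z_mw_m\in E'$ and a grid model with rows $0,\dots,m$ and $m$ columns. Rows $1,\dots,m$ partition $U$, row $0$ is a subpath of $Y$, and $z_i,w_i$ have positions $(0,i),(1,i)$. Moreover, for each $Q$ with $|Q|<p$, a component of $\Gamma-Q$ other than $\bigc(Q)$ contains fewer than $p$ of the $w_i$.
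\end{enumerate}
\end{lemma}

\begin{proof}
The map $S'\mapsto\bigc(\{t\}^+\cup S')$ defines a tangle of large order in $\Gamma[U]$. Take a maximal family of edges $z_iw_i\in E'$ with distinct $z_i$ and with distinct $w_i$ that form a free set. Suppose it has fewer than $m$ members. By (T4), the ends $w$ of all edges with $z\notin\{z_i\}$ form a set of rank less than $m$. A separator witnessing this, together with the $z_i$, gives (a).

Otherwise keep $m$ members, apply (T5) in $\Gamma[U]$, and extend the model to a partition of $U$. Number the $w_i$ along its first row. The cycle $Y$ lies in the outer face of the contracted grid, so by planarity the $z_i$ occur on $Y$ in the same cyclic order. This gives row $0$. The last assertion follows from freeness.
\end{proof}

Suppose a blob $\beta\notin U(S)$ has a neighbor $w\in U(S)$. Then $\beta$ lies on a face incident with $S$, and the whole boundary of that face is in $S^+$. Consequently:
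\begin{equation}\label{eq:border}
\beta\text{ has exactly two other neighbors }b,b',\text{ and they precede and follow it on that face.}
\end{equation}
For any blob $\beta$ with three neighbors $w,b,b'$, call the edge $\beta w$ \emph{crossed} if $G$ has two disjoint paths with nonempty interiors inside $\beta$, one from $b$ to $b'$ and one from $w$ to an apex.

\begin{lemma}\label{lem:clean}
There is a set $S\subseteq B$ of bounded size such that each $L_A$ lies in a single component of $\Gamma-U(S)$, and no crossed edge $\beta w$ has $w\in U(S)$.
\end{lemma}

\begin{proof}
Each property obtained below persists when $S^+$ grows.

\emph{Removing $L_A$ from $U(S)$.} Fix $A$, and start with $S=T$ from Lemma~\ref{lem:gates}. Call $(v,q)$ \emph{live} if $v\in L_A$, $q\in Q(v)$, and a $v$--$q$ path lies in $(C(v)\cup\{q\})\cap U(S)$. Every $v\in L_A\cap U(S)$ belongs to a live pair, because $U(S)$ is connected and not contained in $C(v)$. Initially every live pair has $q$ within distance $j=2p$ of $S$. We show that for $j\ge2$ the bound can be lowered to $j-1$ by adding at most $2m|S|$ vertices to $S$. When $j=1$ no pair is live, so $L_A\cap U(S)=\emptyset$.

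Fix $t\in S$ and put $U=U(\{t\})\supseteq U(S)$. For each live pair with $q$ at distance exactly $j$ from $t$, take $j$ steps from $t$ to $q$. The boundaries of the last $j-1$ faces give a walk from outside $U$ to $q$, all of it within distance $j-1$ of $q$. Let $zw$ be its last edge entering $U$. Apply Lemma~\ref{lem:comb} to these edges.

In case (a), add $S'$ to $S$. If one of these pairs remains live, its walk from $z$ to $q$ meets $S'$. Then $q$ is within distance $j-1$ of the new $S$, as required.

We show that (b) is impossible. The graph $\Gamma-U$ is connected, so row $0$ can be extended to cover it, and (P2) applies to the new model. Let $(v_i,q_i)$ be a pair that produced $z_iw_i$. The vertex $q_i$ is reached from $w_i$ by fewer than $2p$ steps between vertices of $U$.

Consider the rows and columns of the $m\times m$ model in $U$. Each one met by the live $q_i$--$v_i$ path also meets $Q(v_i)$. Otherwise $C(v_i)$ would contain that row or column, and hence all columns that avoid $Q(v_i)$. It would then contain more than $m-p\ge p$ of $w_1,\dots,w_m$, contrary to (b). So the path meets fewer than $p$ rows and fewer than $p$ columns.

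By (P2), for $3p+1<i<m-3p$ the vertex $v_i$ lies in one of the rows $1,\dots,3p+1$, within $3p$ columns of $i$. Contract these rows to one row. Since $m$ is large, $A$ is adjacent to at least $2h$ of its vertices. This gives an $F_h$ minor, a contradiction.

Doing this for all apices gives a bounded set $S_1$, containing every $T$, such that $U(S_1)$ misses every $L_A$.

\emph{Removing crossed edges.} If $\beta w$ is crossed through the apex $A$, then $\beta\in L_A$. If also $w\in U(S_1)$, it follows that $\beta\in\{t\}^+$ for some $t\in S_1$. Apply Lemma~\ref{lem:comb} to the crossed edges with given $t$ and $A$.

In case (b) each $z_i$ is a blob, and its two neighbors on $Y$ are its neighbors $b,b'$ other than $w_i$. For even $i<m$, route row $0$ through the $b$--$b'$ path in $z_i$, and join $A$ to $w_i$ by the other path. For odd $i$, keep the edge $z_iw_i$. Contracting the columns in pairs again leads to an $F_h$ minor of $G$. So (a) holds, and adding $S'$ removes all these ends $w$ from $U(S)$. We do this for every $t\in S_1$ and every $A$.

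\emph{Connecting $L_A$.} Each component of $\Gamma-U(S_1)$ meets $S_1$, so there are boundedly many. For each $A$, and each such component that meets $L_A$, choose $v\in L_A$ in it. Add to $S$ the set $Q(v)$ and the vertices of a sequence of at most $2p$ steps from $Q(v)$ to $O$. The component, the set $C(v)\cup Q(v)$, the boundaries of the faces used, and $O$ together form a connected set that misses $U(S)$. Hence $L_A$ lies in the component of $\Gamma-U(S)$ containing $O$.

Finally, replace each blob in $S$ by its neighbors. This does not shrink $S^+$.
\end{proof}

\subsection{Construction of the Core}

Take $S$ from Lemma~\ref{lem:clean} and put $U=U(S)$. Call the blobs in $N(U)$ \emph{border blobs}. Let $U^*$ be the union of $U$ and the border blobs, and let $D=N(U^*)\subseteq B$. Let $\widehat\Gamma$ be the plane graph obtained from $\Gamma$ by adding a vertex in every face, adjacent to the vertices of that face.

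Let $K$ be a component of $\Gamma-U$. For each edge $e$ between $K$ and $U$, choose a face $f_e$ incident with the end of $e$ in $K$ and with some $s_e\in S$. The boundary of $f_e$ lies in $K$. By \eqref{eq:border}, every vertex of $D\cap K$ and every border blob in $K$ lies on some $f_e$.

The graph $\Gamma-K$ is connected, so (P1) orders these edges cyclically. A face common to consecutive edges $e,e'$ shares a vertex of $D\cap K$ with $f_e$, and one with $f_{e'}$; here \eqref{eq:border} is used when the end of the edge is a blob. The edges $s_ef_e$ form at most $|S\cap K|$ stars in $\widehat\Gamma$. We can thus join them into a connected subgraph $\Omega_K$ of $\widehat\Gamma$, using fewer than $|S\cap K|$ such faces and two vertices of $D\cap K$ for each.

Let $M$ be the set of vertices of $\Gamma$ in $\bigcup_K\Omega_K$. Then $M\subseteq B\setminus U$, $|M|\le3|S|$, and $M\cap K\subseteq\Omega_K$. Contract each component of $\bigcup_K\Omega_K$, and delete the other face vertices. Call the resulting plane graph $\Gamma^\circ$, and let $s_K$ be the image of $\Omega_K$. Different $K$ may have the same $s_K$.

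The core $B'$ consists of $X\cup M\cup D\cup(U\cap B)$ and of some vertices inside border blobs, chosen below. The class $s_K$ receives $M\cap K$, and also $X\cap A$ for every apex with $L_A\subseteq K$. All other classes are singletons. Every edge of $G$ between the vertices listed so far lies inside a class or is represented in $\Gamma^\circ$. We now go through the rest of $G$, modifying $\Gamma^\circ$ so that it stays planar and contains the quotient.

\begin{itemize}
\item A component of $A-X$, for an apex $A$, has all its neighbors in one class.

\item A blob in $U$ has no neighbor in $X$. Replace it by a clique on its at most three neighbors.

\item Let $\beta\in K$ be a border blob, with neighbors $w\in U$ and $b,b'$. Its neighbors in $X$ are in the class $s_K$. Of its edges to face vertices, keep only the one to $f_{\beta w}$. Its edges then lead to $s_K,b,w,b'$ in this cyclic order. If $b$ or $b'$ is in $M$, there are at most three distinct neighbors, and we replace $\beta$ by a clique on them.

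Otherwise take the edges of $G$ with an end in $\beta$, and identify their ends in $X$ to the vertex $s_K$. Since $\beta w$ is not crossed, (T6) applies to this graph and $s_K,b,w,b'$. Add to $B'$ the vertices of $\beta$ in the set that (T6) provides, and replace $\beta$ by the disc drawing. Each remaining component inside $\beta$ has its neighbors in at most three classes, which form a clique in that drawing.

\item Let $C$ be a component of $\Gamma-(U^*\cup D\cup M)$. It lies in some $K$, and $N(C)\subseteq(D\cup M)\cap K$. It has at most two neighbors in $D\setminus M$, since three would form a $K_{3,3}$ minor with $C$, $U^*$ and $s_K$. Contract $C$ into one of them, or delete it if there is none. These neighbors and $s_K$ now form a clique. The classes of this clique contain all neighbors of the part of $G$ that $C$ represents, including those in $X$.
\end{itemize}

Thus $B'$ is an $(|X|+3|S|)$-core. In the first three cases the components of $G-B'$ lie in components of $G-X-B$, so they are not heavy. In the last case $N(C)$ has bounded size and misses $U$, so $U\subseteq\bigc(N(C))$. Hence $C$ is disjoint from a heavy component and is not heavy either. Theorem~\ref{thm:core} follows with $c=\tau$. \qed

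\section{Proof of Lemma~\ref{lem:degree}}\label{app:degree}

The underlying idea is that a polynomial of bounded degree cannot locate a sign change of $z$, as in lower bounds for ordered search \cite{BdW}. We use Ramsey's theorem to average out the locations. We then symmetrize in $y$, a standard step in degree lower bounds such as the one for the knapsack problem \cite{G}.

Fix $N$ large in terms of $D$. Suppose that for every $T=NM$ there is a vector-valued polynomial $\Phi$ of degree at most $D$ with $\|\Phi\|^2=f_\kappa$ on admissible pairs. Identify $t\in[T]$ with a \emph{slot} $(p,i)\in[M]\times[N]$, in lexicographic order; $p$ is its period and $i$ its label. Encode $z$ by the set of slots $W=W(z)$, which has odd size, and identify $y$ with its support. Then:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\|\Phi(y,W)\|^2=|y|-1+\kappa(|W|-1)$.
\item For fixed $W$, the map $\Phi(\cdot,W)$ has degree at most $D$ on the subcube of admissible $y$.
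\item Let $I_1,\dots,I_\ell$ be pairs of slots with labels in $y$ that span disjoint intervals. The map $\varepsilon\mapsto\Phi(y,W\triangle\bigcup_{j:\varepsilon_j=1}I_j)$ has degree at most $D$ on $\{0,1\}^\ell$.
\end{enumerate}
Property (c) holds because the pairs $I_j$ negate disjoint blocks of $z$.

\medskip\noindent{\bf An order-invariant limit.}
To a set of $\ell$ periods associate the Gram matrix of all vectors $\Phi(y,W)$ with $W$ inside those periods. Its size and its entries are bounded independently of $M$. By Ramsey's theorem, for each $m$ and large $M$ there are $m$ periods such that, for each $\ell\le m$, the matrices of all their $\ell$-subsets agree entrywise within $1/m$. Along a diagonal subsequence these matrices converge for every $\ell$, and the limits are consistent under restriction.

We obtain vectors $\Phi(y,W)$ spanning a dense subspace of a Hilbert space, now with periods in $\mathbb Q$. Their inner products are invariant under order automorphisms of $\mathbb Q$, which therefore act unitarily. Properties (a)--(c) persist, since they are norm identities and finite linear relations. For finite $A\subset\mathbb Q$, let $\Pi_A$ be the orthogonal projection onto the vectors fixed by all automorphisms that fix $A$ pointwise.

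\medskip\noindent{\bf Inserting two slots.}
Let $I=\{(p,i),(q,i')\}$ with $p<q$ and $i,i'\in y$. Suppose that $[p,q]$ contains no point of $A$ and no period of $W$. Then
\begin{equation}\label{eq:insert}
\Pi_A\Phi(y,W\cup I)=\Pi_A\Phi(y,W).
\end{equation}
Indeed, insert $\ell$ consecutive copies of $I$ into the same gap. The projected vector $v_\ell$ depends only on $\ell$. By (c) its differences of order $D+1$ vanish, so it is a polynomial in $\ell$. By (a), $\|v_\ell\|=O(\sqrt\ell)$, so this polynomial is constant.

\medskip\noindent{\bf The invariant part.}
For $y\ne0$ and $i\in y$, write $\Phi_p=\Phi(y,\{(p,i)\})$ and $\Psi(y)=\Pi_\emptyset\Phi_p$. The vector $\Psi(y)$ does not depend on $p$. It does not depend on $i$ either: apply \eqref{eq:insert} in two ways to the set $\{(0,i),(1,i),(2,i')\}$.

By (b), $\Psi$ has degree at most $D$ on every facet $y_i=1$. A function on $\{0,1\}^N\setminus\{0\}$ has a unique expansion in the monomials $\prod_{j\in S}(1-y_j)$ with $S\ne[N]$. The coefficient of $S$ can be read on any facet $y_i=1$ with $i\notin S$. Hence $\Psi$ extends to a polynomial of degree at most $D$ on the whole cube. Put
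\[
u(y)=|y|-1-\|\Psi(y)\|^2 .
\]
This polynomial has degree at most $2D$, and $u(0)\le-1$. For $y\ne0$ we have $u(y)=\|\Phi_p-\Psi(y)\|^2\ge0$.

\medskip\noindent{\bf An upper bound on $u$.}
Fix $y\ne0$ and $i\in y$. The vectors $\Phi_p-\Psi(y)$, $p\in\mathbb Q$, have a common pairwise inner product $\alpha$. Their averages over more and more periods therefore converge to a vector of squared norm $\alpha$, independent of the periods used. This vector is invariant and lies in the kernel of $\Pi_\emptyset$, so $\alpha=0$. Thus $\|\Phi_p-\Phi_q\|^2=2u(y)$ for $p\ne q$.

Take an odd $\ell$ and periods $p_1<q_1<\dots<p_\ell<q_\ell$. For $\varepsilon\in\{0,1\}^\ell$, let $W_\varepsilon$ contain $(p_j,i)$ or $(q_j,i)$ according to $\varepsilon_j$. By (c), $\phi(\varepsilon)=\Phi(y,W_\varepsilon)$ has degree at most $D$.

Let $j$ be odd. An even number of slots of $W_\varepsilon$ precede the $j$th slot, and an even number follow it. Removing them in consecutive pairs by \eqref{eq:insert} shows that $\Pi_{\{p_j,q_j\}}\phi(\varepsilon)$ equals $\Phi_{p_j}$ or $\Phi_{q_j}$, according to $\varepsilon_j$. Write $\varepsilon^j$ for $\varepsilon$ with coordinate $j$ flipped. For uniform $\varepsilon$, Parseval's identity and (a) give
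\[
(\ell+1)\,u(y)\le\sum_{j=1}^\ell\mathbb E\|\phi(\varepsilon)-\phi(\varepsilon^j)\|^2\le4D\,\mathbb E\|\phi(\varepsilon)\|^2\le4D(N+\ell).
\]
Letting $\ell\to\infty$, we get $u(y)\le4D$.

\medskip\noindent{\bf Symmetrization.}
The average of $u$ over $|y|=s$ is a polynomial $\bar u(s)$ of degree at most $2D$. It satisfies $\bar u(0)\le-1$ and $0\le\bar u(s)\le4D$ for $s=1,\dots,N$. Interpolation at $2D+1$ evenly spread integers in $[1,N]$ shows that the coefficients of $s\mapsto\bar u(Ns)$ are bounded in terms of $D$. Therefore
\[
1\le\bar u(1)-\bar u(0)=O_D(1/N),
\]
which is false for large $N$. \qed

\end{document}
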